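\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\frac{\dd}{\dd t}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\erf}{erf}

\title{The probability of mode collapse in annealed variational inference: Sharp asymptotics and optimal schedules on Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
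Annealing is a standard remedy for mode collapse in variational inference. For a bimodal Gaussian mixture in dimension $d$, Fogliani, Loureiro and Gabri\'e proposed a formula for the probability that it fails. Their derivation is heuristic and involves a constant fitted to simulations. We determine this probability rigorously, for the full gradient flow on means and variances. For slow schedules it is asymptotic to $\erf(K\sqrt{d/J})$, where $J$ is an explicit functional of the schedule and $K$ involves no fitted parameter. For arbitrary monotone schedules of length up to $d^{1/3}$, the same expression gives upper and lower bounds with two values of $K$. For exponential schedules we obtain the critical annealing rate, of order $1/\log d$, and the limit law in the critical window, which the earlier formula misses for every value of its constant. We also find the shortest successful annealing time up to an additive constant. It is attained by holding a single temperature and then quenching.
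\end{abstract}

\section{Introduction}

Variational inference (VI) approximates a target distribution $\pi_*$ by minimizing the reverse Kullback--Leibler divergence over a tractable family. When $\pi_*$ is multimodal, the optimization often settles on some of the modes and ignores the others. This failure is called mode collapse. A common countermeasure is to fit the tempered target $\pi_*^\beta$ while raising the inverse temperature $\beta$ to $1$ \citep{mandt,wu}. One then has to decide how long to anneal, and at which temperatures to spend that time.

\citet{flg} studied these questions for a mixture of two Gaussians, learned by gradient flow from a random initialization. They found the mechanism by which annealing helps: at high temperature, an instability amplifies the initial asymmetry between the two student components, which is of order $d^{-1/2}$. They also gave a formula for the probability of collapse. It rests on a modelling approximation, in which the dynamics switches abruptly from a linear high-temperature regime to a decoupled low-temperature regime at a fitted temperature.

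The present paper analyzes the same model without this approximation. The \textbf{main contributions} are as follows.
\begin{itemize}
\item We reduce the finite-dimensional flow to a low-dimensional system, with error bounds that are uniform in time and in the schedule (Proposition~\ref{prop:reduction}). We identify the growth rate $\lambda(\beta)$ of the asymmetry at every temperature, and prove that it changes sign at most once, at a subcritical pitchfork bifurcation (Proposition~\ref{prop:landscape}).
\item We prove two-sided bounds on the collapse probability for monotone schedules of any shape, jumps included (Theorem~\ref{thm:all}). For slow schedules we prove a formula with relative error $o(1)$ and no fitted constant (Theorem~\ref{thm:sharp}).
\item For exponential schedules we obtain the critical rate and the limit law around it (Corollary~\ref{cor:exp}). We show that the shortest successful annealing time is $\log d/(2\max\lambda)+O(1)$. Exponential schedules are slower by a factor at least of order $\log R$, where $2R$ is the distance between the modes (Corollary~\ref{cor:opt}).
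\end{itemize}

\paragraph{Related works.}
The model and its summary statistics come from \citet{sgl}, who treated fixed variances without annealing and located the stable collapsed fixed point numerically. \citet{flg} added annealing and trainable variances, and proved that the variance gradient decouples from the means as $d\to\infty$. To our knowledge theirs is the only existing estimate of the collapse probability under annealing; see also the review of \citet{gabrie}. Gradient flows for VI with Gaussian mixtures are studied by \citet{lambert}, \citet{huix} and \citet{talamon}, who do not address this probability.

Several ideas used below are known in other settings. Critical temperatures for symmetry breaking appear in deterministic annealing for clustering \citep{rose}. Escape from a random initialization in a time of order $\log d$ is familiar from phase retrieval and small neural networks \citep{chen,li}. The reduction of a slow passage through a pitchfork to a Bernoulli equation, and the resulting exponent $1/4$, are classical \citep{haberman,berglund}. \citet{ali} use finite-rate symmetry breaking to describe mode selection in annealed Gibbs sampling. Bifurcation arguments are local, however. To decide the outcome of training, we also need to exclude other fixed points and to control schedules that are not slow.

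\section{Setup and the previous estimate}

\subsection{The bimodal model}

We use the model of \citet{flg}. The target and the student are
\begin{align*}
\pi_*&=w_*\mathcal N(\mu_*,I_d)+(1-w_*)\mathcal N(-\mu_*,I_d),&
q&=\tfrac12\mathcal N(\mu_1,\sigma_1^2I_d)+\tfrac12\mathcal N(\mu_2,\sigma_2^2I_d),
\end{align*}
with $\mu_*,\mu_1,\mu_2$ on the sphere $\mathbb S^{d-1}(R)$. The loss is $\mathcal L=\beta^{-1}\E_q\log q-\E_q\log\pi_*$, and
\begin{equation}\label{eq:flow}
\dot\mu_j=-\Big(I_d-\frac{\mu_j\mu_j^\top}{R^2}\Big)\nabla_{\mu_j}\mathcal L,
\qquad \dot\sigma_j=-\frac1d\,\partial_{\sigma_j}\mathcal L,\qquad j\in\{1,2\}.
\end{equation}
The initial means are independent and uniform on the sphere, and $\sigma_1^2(0)=\sigma_2^2(0)=1/\beta_i$ with $\beta_i=\beta(0)$. The summary statistics are
\[
m_j=\frac{\mu_j^\top\mu_*}{R^2},\qquad s=\frac{\mu_1^\top\mu_2}{R^2},\qquad \rho=\frac{1-s}2 .
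\]
We fix $R$ and $w_*$ such that
\[
\epsilon=\frac1{2R^2}\log\frac{w_*}{1-w_*}\in(0,1).
\]
This says that $\mu_*$ is the heavier mode, and that the lighter component of the target still dominates at its own center $-\mu_*$.

We also fix an arbitrarily small $\beta_{\min}>0$. A schedule is \emph{admissible} if it is a nondecreasing function $\beta:[0,\infty)\to[\beta_{\min},1]$ equal to $1$ after an annealing time $t_0\le d^{1/3}$. It may depend on $d$ and may jump. The bound on $t_0$ is far above the critical scale $\log d$.

A trajectory \emph{recovers} the modes if $(\mu_1,\mu_2)\to\pm(\mu_*,-\mu_*)$ as $t\to\infty$. It \emph{collapses} if $m_1-m_2\to0$ and $\liminf m_1>0$. We write $p_d$ for the probability of collapse. All our estimates of $p_d$ also hold for the probability that recovery fails.

Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $R,w_*,\beta_{\min}$ and may change from line to line. The dimension is assumed larger than such a constant. Differential inequalities are meant almost everywhere.

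\subsection{The previous estimate}

For the exponential schedule
\begin{equation}\label{eq:exp}
\beta(t)=\min(\beta_ie^{\kappa t},1),\qquad \kappa=\frac{\log(1/\beta_i)}{t_0},
\end{equation}
with $\kappa<1$, the estimate of \citet{flg} reads
\begin{equation}\label{eq:flg}
p_d\approx\erf\big(\epsilon\sqrt d\,e^{-I_\alpha}\big),\qquad
I_\alpha=\sqrt{\frac2\pi}\,\frac{\sqrt{1-\kappa}}{\kappa}\big(\sqrt\alpha-R\sqrt{\beta_i}\big).
\end{equation}
It is obtained by linearizing at $m_1=m_2=0$, $s=-1$ until $\beta=\alpha/R^2$, and neglecting the interaction between the means afterwards. The value $\alpha\approx0.85$ is fitted to simulations with $d=512$, $R=3$ and $w_*=0.8$.

\section{Analysis of the annealed flow}

\subsection{Summary statistics in finite dimension}

The limiting variance of \citet{flg} is $1/b(t)$, where
\begin{equation}\label{eq:b}
\dot b=b\,(1-b/\beta),\qquad b(0)=\beta_i .
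\end{equation}
Equivalently, $1/b(t)=e^{-t}/\beta_i+\int_0^te^{u-t}\beta(u)^{-1}\dd u$. Thus $b$ is a lagged copy of the schedule: it is nondecreasing, $b\le\beta$, and $1-b(t)\le Ce^{t_0-t}$. With $Z\sim\mathcal N(0,1)$, define
\[
\mmse(\gamma)=e^{-\gamma/2}\,\E\sech(\sqrt\gamma Z),\qquad
h_b(m)=\tfrac12\,\E\tanh\big(R^2(m+\epsilon)+RZ/\sqrt b\big).
\]
The first function is the minimum mean-square error of the binary Gaussian channel \citep{guo}. The functions $f$ and $g$ of \citet{flg} are $\frac14\mmse(R^2\rho/\sigma^2)$ and $-2h_{1/\sigma^2}(m)$.

\begin{proposition}\label{prop:reduction}
Let the schedule be admissible and $s(0)\le1/2$. Put $u_j=\mu_j/R$, $u_*=\mu_*/R$ and $D=\sigma_1^2-\sigma_2^2$. There is a scalar function $F(t)$ such that
\begin{equation}\label{eq:u}
\dot u_j=(I_d-u_ju_j^\top)\big(-Fu_{3-j}+h_{1/\sigma_j^2}(m_j)\,u_*\big).
\end{equation}
For all $t\ge0$, with a constant $c_D>0$,
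\begin{gather}
\rho\ge c,\qquad \Big|\sigma_j^2-\frac1b\Big|\le\frac Cd,\qquad
\Big|F-\frac b{4\beta}\mmse(bR^2\rho)\Big|\le\frac C{\sqrt d},\label{eq:red}\\
\ddt|D|\le-c_D|D|+\frac Cd\,|m_1-m_2|.\label{eq:D}
\end{gather}
\end{proposition}

The proof is in Appendix~\ref{app:reduction}. The uniform $O(d^{-1/2})$ bound of \citet{flg} on the variance gradient would not suffice here. A gap of that size between the two variances already makes the components distinguishable, and changes the repulsion $F$ at leading order.

\subsection{High- and low-temperature regimes}

Let $\theta_j=\arccos m_j$, and introduce the mean angle and the asymmetry
\[
\theta=\tfrac12(\theta_1+\theta_2),\qquad \xi=\tfrac12(\theta_2-\theta_1).
\]
The repulsion drives the means towards a plane containing $\mu_*$, on opposite sides of the target axis. In that plane, at a constant temperature $\beta=b$ and for $d=\infty$, equation \eqref{eq:u} becomes
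\begin{equation}\label{eq:planar}
\begin{aligned}
\dot\theta&=P_b(\theta,\xi):=G_b(\theta)-\tfrac12\big[k_b(\theta-\xi)+k_b(\theta+\xi)\big],\\
\dot\xi&=\xi\,Q_b(\theta,\xi):=\tfrac12\big[k_b(\theta-\xi)-k_b(\theta+\xi)\big],
\end{aligned}
\end{equation}
where $\theta\pm\xi\in[0,\pi]$ and
\[
G_b(\theta)=\tfrac14\mmse(bR^2\sin^2\theta)\sin2\theta,\qquad k_b(\theta)=h_b(\cos\theta)\sin\theta .
\]
Both $P_b$ and $Q_b$ are smooth and even in $\xi$. A symmetric state $m_1=m_2=M\in(0,1)$ is a fixed point when
\begin{equation}\label{eq:M}
M\,\mmse\big(bR^2(1-M^2)\big)=2h_b(M).
\end{equation}
Near this point the asymmetry grows at the rate
\begin{equation}\label{eq:lambda}
\lambda(b)=-k_b'(\Theta(b))=(1-M^2)\,h_b'(M)-M\,h_b(M),\qquad \Theta(b)=\arccos M .
\end{equation}
We need three more coefficients, in which $k_b$, $G_b$ and their $\theta$-derivatives are evaluated at $\Theta(b)$:
\begin{equation}\label{eq:coeff}
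A(b)=k_b'-G_b',\qquad a(b)=\frac{(k_b'')^2}{2A(b)}-\frac{k_b'''}6,\qquad
\Gamma(b)=\frac{k_b''}{A(b)}\Big(\frac{k_b}b+\Theta'(b)\Big).
\end{equation}

\begin{proposition}\label{prop:landscape}
The following hold for $b\in(0,1]$.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:M} has a unique root $M(b)\in(0,1)$. It is smooth, $M'>0$, and $A>0$.
\item[(ii)] The rate $\lambda$ is positive for small $b$ and negative when $bR^2\ge2$. It has at most one zero $\beta_c$, and $\lambda'(\beta_c)<0$.
\item[(iii)] If $\lambda(b)\ge0$, then \eqref{eq:planar} has no fixed point with $0<\theta<\pi/2$ and $\xi\neq0$.
\item[(iv)] The bifurcation at $\beta_c$ is subcritical: $a(\beta_c)>0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:landscape}. As the temperature falls, the symmetric saddle moves from the equator towards the heavier mode. At $\beta_c$ it becomes the stable collapsed state. Annealing succeeds when the trajectory leaves this moving saddle in time.

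\emph{From now on we assume $\lambda(1)<0$}, so that $\beta_c<1$ exists. By (ii) this holds whenever $R\ge\sqrt2$, which covers the experiments of \citet{flg}. If $\lambda(1)>0$, recovery has probability tending to $1$ even without annealing (Remark~\ref{rem:easy}).

\subsection{Mode collapse probability}

To an admissible schedule we associate, through \eqref{eq:b} and \eqref{eq:lambda},
\begin{equation}\label{eq:J}
I(t)=\int_0^t\lambda(b(u))\,\dd u,\qquad J=\int_0^\infty e^{2I(t)}\,\dd t .
\end{equation}

\begin{theorem}[all monotone schedules]\label{thm:all}
As $d\to\infty$, uniformly over admissible schedules, the flow \eqref{eq:flow} satisfies
\[
(1-o(1))\,\erf\big(c\sqrt{d/J}\big)\;\le\;p_d\;\le\;(1+o(1))\,\erf\big(C\sqrt{d/J}\big).
\]
In particular, $p_d\to0$ if and only if $J/d\to\infty$, and $p_d\to1$ if and only if $J/d\to0$.
\end{theorem}

For slow schedules the two constants can be taken equal. Their common value depends on the initial transient, which is described by
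\begin{equation}\label{eq:transient}
\begin{gathered}
\dot\vartheta=\tfrac12F_0(1-\chi)\sin2\vartheta-k_{\beta_i}(\vartheta),\qquad \dot\chi=-2F_0(1-\chi^2),\\
F_0=\tfrac14\mmse\big(\tfrac12\beta_iR^2(1-\chi)\sin^2\vartheta\big),\qquad (\vartheta,\chi)(0)=(\pi/2,0).
\end{gathered}
\end{equation}
Define
\begin{equation}\label{eq:K}
B=\int_0^\infty\big[-k_{\beta_i}'(\vartheta(t))-\lambda(\beta_i)\big]\dd t,\qquad
K=\frac1{2\sqrt{a(\beta_c)}}\exp\Big(-B-\int_{\beta_i}^{\beta_c}\Gamma(b)\,\dd b\Big).
\end{equation}
The integral $B$ converges, and $K$ depends only on $R$, $w_*$ and $\beta_i$.

\begin{theorem}[sharp formula]\label{thm:sharp}
Fix $\beta_i<\beta_c$. For any sequence of admissible schedules that start at $\beta_i$ and satisfy $\sup_t\dot b(t)\to0$ as $d\to\infty$,
\[
p_d=(1+o(1))\,\erf\big(K\sqrt{d/J}\big).
\]
\end{theorem}

The error is relative, so the formula remains sharp when collapse is rare. Both theorems are proved in Appendix~\ref{app:prob}. Their form can be read off the equation $\dot\xi=\lambda\xi+a\xi^3$ with constant $a>0$, whose solution blows up exactly when $2a\,\xi(0)^2J>1$. The initial asymmetry $\xi(0)$ is approximately $\mathcal N(0,1/(2d))$, which produces the error function.

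\section{Consequences for annealing schedules}

The results of this section are proved in Appendix~\ref{app:schedules}.

\paragraph{Exponential schedules.}
For $\beta_i<\beta_c$, set
\[
\Lambda=\int_{\beta_i}^{\beta_c}\lambda(b)\,\frac{\dd b}b,\qquad
K'=K\,e^{-\lambda(\beta_i)}\Big(\frac{\beta_c|\lambda'(\beta_c)|}\pi\Big)^{1/4}.
\]

\begin{corollary}\label{cor:exp}
Consider the schedule \eqref{eq:exp} with $\beta_i$ fixed and $0<t_0\le d^{1/3}$. If $\beta_i\ge\beta_c$, then $p_d\to1$. If $\beta_i<\beta_c$, then uniformly in $t_0$,
\begin{equation}\label{eq:main}
p_d=(1+o(1))\,\erf\big(K'\sqrt d\;\kappa^{1/4}e^{-\Lambda/\kappa}\big).
\end{equation}
The critical rate is therefore $\kappa\sim2\Lambda/\log d$. More precisely, for fixed $x\in\mathbb R$,
\[
\frac\Lambda\kappa=\frac12\log d-\frac14\log\log d+x
\quad\Longrightarrow\quad p_d\to\erf\big(K'(2\Lambda)^{1/4}e^{-x}\big)\in(0,1).
\]
Along the same sequence, the estimate \eqref{eq:flg} tends to $0$ or to $1$ for every fixed $\alpha$.
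\end{corollary}

Formula \eqref{eq:main} confirms the general shape of \eqref{eq:flg}. It replaces the fitted exponent by $\Lambda$, and the threshold $\epsilon$ by one of order $\kappa^{1/4}$. It concerns $d\to\infty$, so it does not contradict the good fit reported at $d=512$.

\paragraph{Optimal schedules.}
Let $\lambda_{\max}$ be the maximum of $\lambda$ on $(0,1]$, attained at some $\beta_{\rm opt}$, and take $\beta_{\min}\le\beta_{\rm opt}$. Let $\alpha_0\approx0.58$ be the unique root of $\mmse(\alpha)=\sqrt{2\alpha/\pi}$.

\begin{corollary}\label{cor:opt}
\begin{enumerate}
\item[(i)] For fixed $\delta\in(0,1)$, the infimum of $t_0$ over admissible schedules with $p_d\le\delta$ is
\[
\frac{\log d}{2\lambda_{\max}}+O_\delta(1).
\]
Up to the $O_\delta(1)$ term, it is attained by holding $\beta=\beta_{\rm opt}$ until $t_0$ and then jumping to $\beta=1$.
\item[(ii)] For every target, $\lambda_{\max}\le\sqrt{\alpha_0/2\pi}$. As $R\to\infty$ with $w_*$ fixed, $\lambda_{\max}\to\sqrt{\alpha_0/2\pi}$ and $R^2\beta_{\rm opt}\to\alpha_0$.
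\item[(iii)] An exponential schedule with fixed $\beta_i$ and $p_d\le\delta$ needs $t_0\ge(1-o(1))\frac{\sqrt\pi}4\log(R^2/2)\log d$.
\end{enumerate}
\end{corollary}

For well-separated modes the optimal annealing time is thus about $1.64\log d$, whatever the separation and the weights. The optimal schedule uses knowledge of $R$, which the exponential schedule needs only through an upper bound.

\section{Conclusion}

In the bimodal model, the success of a monotone schedule is decided by comparing the single number $J$ with the dimension. This gives the collapse probability without a fitted constant, the critical annealing rate, and an optimal schedule. The results are asymptotic in $d$ for a fixed target, and they concern the noiseless flow with fixed weights and means on the sphere. Trainable weights, gradient noise and targets with more modes are not covered.

\appendix

\section{Gradient flow in finite dimension}\label{app:reduction}

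\subsection{The two forces}

\begin{lemma}\label{lem:forces}
\begin{enumerate}
\item[(a)] $\mmse(0)=1$ and $-\mmse\le\mmse'<0$.
\item[(b)] $h_b(m)=\int_0^{m+\epsilon}\varphi_b$, where $\varphi_b$ is an even log-concave probability density with variance $\frac{\pi^2}{12R^4}+\frac1{bR^2}$ and $\varphi_b\le R\sqrt{b/2\pi}$. The function $-\varphi_b'(x)/x$ is positive and nonincreasing on $x>0$. In particular $h_b$ is increasing and has the sign of $m+\epsilon$. On $m>-\epsilon$ it is concave and $h_b\ge(m+\epsilon)h_b'$.
\item[(c)] For $m>-\epsilon$, $\partial_bh_b>0$ and $\partial_b(h_b'/h_b)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The heat equation and $\sech''=\sech-2\sech^3$ give $\mmse'(\gamma)=-e^{-\gamma/2}\E\sech^3(\sqrt\gamma Z)$.

(b) Let $U$ be independent of $Z$ with density $\frac12\sech^2$. Then $\tanh x=2\,\mathbb P(U\le x)-1$ and $\E U^2=\pi^2/12$. The representation holds with $\varphi_b$ the density of $U/R^2+Z/(R\sqrt b)$. This density is bounded by the maximum of its Gaussian factor, and is log-concave as a convolution of log-concave densities \citep{prekopa}.

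The logistic variable $U$ is a scale mixture of centered Gaussians \citep{andrews}. Indeed, $\sech^2x=\prod_{n\ge1}\big(1+x^2/(\pi^2(n-\frac12)^2)\big)^{-2}$ is the Laplace transform at $x^2$ of a sum of independent gamma variables. Hence $\varphi_b(x)=\int_0^\infty e^{-tx^2}\omega(\dd t)$ for a positive measure $\omega$, and $-\varphi_b'(x)/x=\int 2te^{-tx^2}\omega(\dd t)$.

(c) Put $r=1/(bR^2)$ and $x=m+\epsilon>0$. Since $\partial_r\varphi=\varphi''/2$, we have $\partial_rh=\varphi'(x)/2<0$ and
\[
2\,\partial_r\log\frac{h'}h=\frac{\varphi''(x)}{\varphi(x)}-\frac{\int_0^x\varphi''}{\int_0^x\varphi}.
\]
It suffices to show that $\varphi''/\varphi$ is nondecreasing on $x>0$. Let $\ell$ be the density of $U/R^2$. Then $\varphi''(x)/\varphi(x)$ is the mean of $\ell''(y)/\ell(y)=R^4(4-6\sech^2(R^2y))$ under the law on $y>0$ with density proportional to $\ell(y)e^{-y^2/2r}\cosh(xy/r)$. Its derivative in $x$ is the covariance of $\ell''/\ell$ and $(y/r)\tanh(xy/r)$. Both functions increase in $y$, so the covariance is nonnegative.
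\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduction}}

\paragraph{Exact equations.}
Write $v_j=\sigma_j^2$ and let $q_j$ be the density of $\mathcal N(\mu_j,v_jI_d)$. On the sphere, up to terms independent of the parameters,
\[
\mathcal L=-\frac{\mathcal I}\beta+\sum_j\Big[\frac d4\Big(v_j-\frac{\log v_j}\beta\Big)-\frac12\E\log\cosh\big(R^2(m_j+\epsilon)+R\sigma_jZ\big)\Big],
\qquad \mathcal I=\frac12\sum_j\int q_j\log\frac{q_j}q .
\]
The term $\mathcal I$ depends on the means only through $|\mu_1-\mu_2|$. To differentiate it, move the origin to their midpoint, so that the means are $\pm y$ with $y=(\mu_1-\mu_2)/2$ and $|y|^2=R^2\rho$. Set
\[
\nu=\frac{q_1q_2}{q_1+q_2},\qquad V(x)=\nabla\log\frac{q_1}{q_2}=\frac{Dx+(v_1+v_2)y}{v_1v_2}.
\]
A variation of $q_j$ changes $\mathcal I$ by $\frac12\int\delta q_j\log(q_j/q)$. We use $\nabla_{\mu_j}q_j=-\nabla q_j$ and $\partial_{v_j}q_j=\frac12\Delta q_j$, and integrate by parts:
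\[
\nabla_{\mu_1}\mathcal I=-\nabla_{\mu_2}\mathcal I=\frac12\int\nu V,\qquad
4v_1\partial_{v_1}\mathcal I=\int\nu\,(x-y)\cdot V,\qquad
4v_2\partial_{v_2}\mathcal I=-\int\nu\,(x+y)\cdot V .
\]
The first vector is parallel to $y$. This gives \eqref{eq:u} with $F=\int\nu\,V\cdot y\,/(4\beta|y|^2)$. Writing $h_j=h_{1/v_j}(m_j)$ and $h_j'=h'_{1/v_j}(m_j)$, we also obtain
\begin{align}
\dot v_j&=\frac1\beta-v_j+\frac1d\Big(\frac{4v_j}\beta\,\partial_{v_j}\mathcal I+2v_jh_j'\Big),\label{eq:vexact}\\
\dot D&=-D+\frac2{\beta d}\int\nu\,x\cdot V+\frac2d\,(v_1h_1'-v_2h_2').\label{eq:Dexact}
\end{align}

\paragraph{Three integrals.}
For $v_1,v_2\in[1/2,2/\beta_{\min}]$ we claim
\begin{equation}\label{eq:three}
\begin{gathered}
\int\nu=\tfrac12\mmse(R^2\rho/v_2)+O(\sqrt d\,|D|),\qquad \int\nu\,x\cdot y=O(\sqrt d\,|D|),\\
\frac1d\int\nu|x|^2=v_1\int\nu+O(d^{-1/2}).
\end{gathered}
\end{equation}
When $v_1=v_2$, $\nu$ is the density of $\mathcal N(0,v_2I_d)$ multiplied by $\frac12e^{-|y|^2/2v_2}\sech(x\cdot y/v_2)$, so the first two relations are exact. In general $|\partial_{v_1}\nu|\le|\partial_{v_1}q_1|$, and $\partial_{v_1}\log q_1$ has norm $\sqrt{d/2}/v_1$ in $L^2(q_1)$. The functions $1$ and $x\cdot y$ are bounded in $L^2(q_1)$, so Cauchy--Schwarz and integration in $v_1$ give the first two relations. The third follows from $\nu\le q_1$ and $\int q_1\big||x|^2/d-v_1\big|=O(d^{-1/2})$.

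\paragraph{Continuity argument.}
Let $H<1/2$ be the maximum of $|h_b(m)|$ over $|m|\le1$ and $b\in[\beta_{\min}/2,2]$. Put
\[
\rho_1=\min\Big(\frac14,\frac{1-2H}{2(1+R^2)}\Big),\qquad \rho_0=\beta_{\min}\rho_1 .
\]
Consider the maximal interval starting at $0$ on which $\rho\ge\rho_0/2$ and $|v_j-1/b|\le d^{-3/4}$. There, \eqref{eq:Dexact} and \eqref{eq:three} give
\[
\dot D=-\Big[1-\frac b\beta\mmse(bR^2\rho)+O(d^{-1/4})\Big]D+O\Big(\frac{|m_1-m_2|}d\Big).
\]
Since $b\le\beta$ and $\rho\ge\rho_0/2$, the bracket is at least a positive constant. This proves \eqref{eq:D}, and $|D|\le C/d$ follows from $D(0)=0$. By \eqref{eq:three}, $\partial_{v_j}\mathcal I=O(1+d|D|)=O(1)$. Comparing \eqref{eq:vexact} with the equation for $1/b$ then gives $|v_j-1/b|\le C/d$. The estimate of $F$ follows from \eqref{eq:three}.

Finally, \eqref{eq:u} yields
\[
\dot\rho=4F\rho(1-\rho)-\rho\,(m_1h_1+m_2h_2)+\tfrac12(m_1-m_2)(h_1-h_2).
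\]
The last term is at least $-C|D|$ because $h_b$ is increasing. Using $b/\beta=1-\dot b/b$ and $\mmse(\gamma)\ge1-\gamma$, we get
\[
\ddt\log(b\rho)\ge1-2H-(1+R^2)\rho-O(d^{-1/2}).
\]
So $b\rho$ increases whenever $\rho\le\rho_1$. As $\rho(0)\ge\rho_1$, this gives $\rho\ge\rho_0$. Both conditions defining the interval have been strictly improved, so the interval is $[0,\infty)$. \qed

\section{Fixed points at constant temperature}\label{app:landscape}

This appendix proves Proposition~\ref{prop:landscape}. We often drop the subscript $b$.

\subsection{The symmetric branch}

\paragraph{Proof of (i).}
On $0<m<1$ let $N(m,b)=\mmse(bR^2(1-m^2))-2h_b(m)/m$. By Lemma~\ref{lem:forces}, $h(m)/m$ has a negative derivative, so $\partial_mN>0$. The same lemma gives $\partial_bN<0$. Moreover $N\to-\infty$ as $m\to0$, and $N\to1-2h(1)>0$ as $m\to1$. Hence the root $M(b)$ is unique and smooth, with $M'>0$. Since
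\begin{equation}\label{eq:Gk}
G(\theta)-k(\theta)=\tfrac14N(\cos\theta,b)\sin2\theta\qquad(0<\theta<\pi/2),
\end{equation}
we also get $A>0$.

\paragraph{Proof of (ii).}
On $-\epsilon<m<1$ let $\psi(m,b)=h_b'(m)/h_b(m)-m/(1-m^2)$. With $m=\cos\theta$ we have $k'(\theta)=-(1-m^2)h\psi$. By Lemma~\ref{lem:forces}, $\partial_m\psi<0$ and $\partial_b\psi\le0$. So $b\mapsto\psi(M(b),b)$ has a negative derivative, and $\lambda$ is this function times a smooth positive one. Hence $\lambda$ has at most one zero, and $\lambda'<0$ there. As $b\to0$, equation \eqref{eq:M} and the bound on $\varphi_b$ give $M\to0$. Then $\psi(M,b)\ge\psi(M,1)\to\psi(0,1)>0$.

We have $\psi(0,b)>0$, and $\psi(1/\sqrt2,b)<0$ because $h'/h<1/m$. So $\psi(\cdot,b)$ has a unique zero $m_\circ\in(0,1/\sqrt2)$. The angle $\theta_\circ=\arccos m_\circ\in(\pi/4,\pi/2)$ is the unique maximizer of $k$ on $[0,\pi]$, and $k''(\theta_\circ)<0$. Furthermore,
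\begin{equation}\label{eq:equiv}
\lambda(b)\ge0\iff M\le m_\circ\iff 2h(m_\circ)\le m_\circ\mmse\big(bR^2(1-m_\circ^2)\big)\iff k(\theta_\circ)\le G(\theta_\circ).
\end{equation}

Suppose $bR^2\ge2$. Then $R^2\ge2$, and a variable $W$ with density $\varphi_b$ has $\E W^2\le\pi^2/48+1/2<3/4$. Gauss's inequality \citep{pukelsheim} implies, for a unimodal $W$ with mode $0$, that $\mathbb P(|W|\le x)\ge\min\big(2/3,\,x/\sqrt{3\E W^2}\big)$. At $m=1/\sqrt2$ we therefore have
\[
2h(m)/m\ge\sqrt2\;\mathbb P(|W|\le1/\sqrt2)\ge2/3>e^{-1/2}\ge\mmse(bR^2/2).
\]
Thus $M>1/\sqrt2>m_\circ$, and $\lambda(b)<0$. \qed

\subsection{Asymmetric states}

Parts (iii) and (iv) both follow from the next inequality. It shows that, when $\lambda\ge0$, the repulsion exceeds the attraction wherever the two attractive forces balance.

\begin{lemma}\label{lem:key}
Assume $\lambda(b)\ge0$. Let $0<\theta<\pi/2$ and $\xi>0$ satisfy $\theta\pm\xi\in[0,\pi]$ and $k(\theta-\xi)=k(\theta+\xi)=\ell>0$. Then
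\[
\frac\ell{G(\theta)}\le\max\Big(\frac\ell{k(\theta_\circ)},\ \frac{h(m_\circ\cos\xi)}{h(m_\circ)}\Big)<1 .
\]
\end{lemma}

\begin{proof}
The strict inequality holds because $k$ has a unique maximizer and $h$ is increasing. Put $\theta_1=\theta-\xi$, $\theta_2=\theta+\xi$, $m_j=\cos\theta_j$, $n_j=\sin\theta_j$ and $h_j=h(m_j)$. Since $n_jh_j=\ell>0$, we have $n_j>0$ and $m_j>-\epsilon$.

\emph{Case $\theta\le\theta_\circ$.} Suppose $\theta<\pi/4$. Then $0<\theta_1<\theta_2<\pi/2$ and $\sin2\theta_1<\sin2\theta_2$. Since $k(\theta_j)=\frac12\sin(2\theta_j)\,h_j/m_j$ and $h(m)/m$ is decreasing, we would get $k(\theta_1)<k(\theta_2)$. So $\theta\ge\pi/4$. As $G$ decreases on $[\pi/4,\pi/2]$, \eqref{eq:equiv} gives $G(\theta)\ge G(\theta_\circ)\ge k(\theta_\circ)$.

\emph{Case $\theta>\theta_\circ$.} Write $m_1=\bar m+u$ and $m_2=\bar m-u$, where $\bar m=\cos\theta\cos\xi\in(0,m_\circ)$ and $u=\sin\theta\sin\xi$. Put $x=\bar m+\epsilon>u$, $\bar h=h(\bar m)$ and $\bar h'=h'(\bar m)$. We proceed in three steps.

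First, $x\bar h'\ge\bar h/3$. Let $p=2\bar h$. By \eqref{eq:equiv}, $p\le m_\circ<1/\sqrt2$. The tail function $t\mapsto\int_t^\infty\varphi$ is log-concave \citep{prekopa}, and equals $1/2$ at $0$ and $(1-p)/2$ at $x$. Comparing the slope of its logarithm at $x$ with the chord over $[0,x]$ gives $2\varphi(x)/(1-p)\ge-x^{-1}\log(1-p)$. Therefore
\[
\frac{x\bar h'}{\bar h}\ge-\frac{1-p}p\log(1-p)\ge(1-p)\Big(1+\frac p2\Big)>\frac13 .
\]

Second, we show
\begin{equation}\label{eq:chord}
\frac{h_1-h_2}{h_1+h_2}\ge\frac{u\bar h'}{\bar h}.
\end{equation}
Taylor's formula gives $h(\bar m\pm u)=\bar h\pm u\bar h'-e_\pm$ with $e_\pm=\int_0^u(u-t)|\varphi'(x\pm t)|\dd t$. Let $\varpi=|\varphi'(x)|/x$. The monotonicity in Lemma~\ref{lem:forces}(b) yields $e_+\le\frac12\varpi u^2(x+u/3)$ and $e_-\ge\frac12\varpi u^2(x-u/3)$. Since $\bar h\ge x\bar h'\ge u\bar h'$,
\[
(h_1-h_2)\bar h-u\bar h'(h_1+h_2)=e_-(\bar h+u\bar h')-e_+(\bar h-u\bar h')\ge\varpi u^3\,(x\bar h'-\bar h/3)\ge0 .
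\]

Third, we use $h_j=\ell/n_j$. The left side of \eqref{eq:chord} equals $(n_2-n_1)/(n_2+n_1)=\cot\theta\tan\xi$, so $\sin^2\theta\cos\xi/\cos\theta\le\bar h/\bar h'$. Let $S=1-2\cos^2\theta$ and $S_\circ=1-2m_\circ^2$, so that $0<S_\circ<S<1$. Subtract $\bar m$ from both sides. The function $h/h'-m$ is nondecreasing by concavity, and $\psi(m_\circ,b)=0$. Hence
\begin{equation}\label{eq:S}
\frac{S\cos\xi}{\cos\theta}\le\frac{\bar h}{\bar h'}-\bar m\le\frac{h(m_\circ)}{h'(m_\circ)}-m_\circ=\frac{S_\circ}{m_\circ}.
\end{equation}
Concavity of $h$ also gives
\[
\ell=\frac{n_1n_2}{n_1+n_2}(h_1+h_2)\le\frac{n_1+n_2}2\,\bar h=\bar h\sin\theta\cos\xi .
\]
By (ii), $bR^2<2$. So Lemma~\ref{lem:forces}(a) and \eqref{eq:equiv} give
\[
\mmse(bR^2\sin^2\theta)\ge e^{-bR^2(S-S_\circ)/2}\mmse\big(bR^2(1-m_\circ^2)\big)\ge e^{S_\circ-S}\,\frac{2h(m_\circ)}{m_\circ}.
\]
Combining these two bounds with \eqref{eq:S},
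\[
\frac\ell{G(\theta)}\le\frac{m_\circ\cos\xi}{\cos\theta}\,e^{S-S_\circ}\frac{\bar h}{h(m_\circ)}
\le\frac{S_\circ e^{-S_\circ}}{Se^{-S}}\,\frac{\bar h}{h(m_\circ)}\le\frac{h(m_\circ\cos\xi)}{h(m_\circ)},
\]
because $Se^{-S}$ increases on $[0,1]$.
\end{proof}

\paragraph{Proof of (iii) and (iv).}
A fixed point as in (iii) would have $k(\theta\pm\xi)=G(\theta)>0$, which Lemma~\ref{lem:key} excludes.

At $b=\beta_c$ we have $\Theta=\theta_\circ$, $k'=0$ and $k''<0$. By the implicit function theorem, $Q=0$ along a curve $\theta(\xi)=\theta_\circ-k'''\xi^2/(6k'')+O(\xi^4)$. On this curve,
\[
P=-A\,(\theta(\xi)-\theta_\circ)-\tfrac12k''\xi^2+O(\xi^4)=\frac A{|k''|}\,a(\beta_c)\,\xi^2+O(\xi^4).
\]
On the other hand $P=G-\ell$. For small $\xi$, both terms of the maximum in Lemma~\ref{lem:key} are at most $1-c\xi^2$, since $k''<0$ and $m_\circ h'(m_\circ)>0$. So $P\ge c\xi^2$, and $a(\beta_c)>0$. \qed

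\section{Mode collapse probability}\label{app:prob}

We may assume $\beta_{\min}<\beta_c$. Write $\xi_0=\xi(0)$. Let $\mathcal E$ be the event that, at time $0$, the vectors $\mu_1,\mu_2,\mu_*$ are linearly independent, $\xi_0\ne0$, and $|m_1|,|m_2|,|s|\le d^{-1/4}$. Concentration on the sphere gives $\mathbb P(\mathcal E^c)\le6e^{-\sqrt d/2}$.

The variables $\pi/2-\theta_j(0)$ are independent, with density proportional to $\cos^{d-2}$ on $[-\pi/2,\pi/2]$. So the density of $\sqrt d\,\xi_0$ converges uniformly and in $L^1$ to $e^{-x^2}/\sqrt\pi$. Hence
\begin{equation}\label{eq:law}
\mathbb P(|\xi_0|\le x)=(1+o(1))\erf(x\sqrt d)\qquad\text{uniformly in }x>0 .
\end{equation}
The trajectory estimates below are deterministic and hold on $\mathcal E$.

\subsection{Reduction to the plane}

\paragraph{A trapping region.}
Let $\mathcal T=\{m_1m_2<0,\ \min_j|m_j|>\epsilon\}$, and let $\tau$ be the entrance time into $\mathcal T$. We claim that $\tau<\infty$ implies recovery. By \eqref{eq:u} and \eqref{eq:red},
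\[
\dot m_j=-F(m_{3-j}-sm_j)+(1-m_j^2)\,h_{1/\sigma_j^2}(m_j),\qquad F\ge c .
\]
In $\mathcal T$, take an index $j$ with the smaller $|m_j|$. The first term is zero or has the sign of $m_j$, and $h(m_j)$ has the sign of $m_j$. So $y=\min_j|m_j|$ is nondecreasing. From any time in $\mathcal T$ onwards, $\dot y\ge c'(1-y)$ for some $c'>0$, and $y\to1$. Note also that $|\xi(\tau)|\ge\epsilon$, since $|m_1-m_2|\le2|\xi|$.

\paragraph{Angular coordinates.}
The components of $u_1,u_2$ orthogonal to $u_*$ solve a linear system with bounded scalar coefficients, so they stay linearly independent. Let $\chi$ be the cosine of their angle and $n_j=\sin\theta_j>0$. Then $s=m_1m_2+n_1n_2\chi$, that is, $\rho=\sin^2\theta-\frac12n_1n_2(1+\chi)$. With $k_j=k_{1/\sigma_j^2}(\theta_j)$, equation \eqref{eq:u} gives $\dot\theta_1=F(n_1m_2-m_1n_2\chi)-k_1$ and its symmetric counterpart. Altogether,
\begin{equation}\label{eq:angles}
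\begin{gathered}
\dot\theta=\tfrac12F(1-\chi)\sin2\theta-\tfrac12(k_1+k_2),\qquad
\dot\xi=\tfrac12F(1+\chi)\sin2\xi+\tfrac12(k_1-k_2),\\
\dot\chi=-F\Big(\frac{n_1}{n_2}+\frac{n_2}{n_1}\Big)(1-\chi^2).
\end{gathered}
\end{equation}
Since $\chi(0)\le1/2$ and $F\ge c$, we get $1+\chi\le Ce^{-ct}$. Put $\eta_0(t)=e^{-ct}+d^{-1/2}$ and $\eta=\eta_0+\dot b$. Proposition~\ref{prop:reduction} now gives
\begin{equation}\label{eq:perturbed}
\dot\theta=P_b(\theta,\xi)-G_b(\theta)\frac{\dot b}b+O(\eta_0),\qquad
\dot\xi=\xi\big[Q_b(\theta,\xi)+O(\eta_0)\big]+O(|D|).
\end{equation}

\paragraph{Confinement.}
At $\theta=\pi/2$ and outside $\mathcal T$ we have $|\sin\xi|\le\epsilon<1$. There,
\[
k_b(\theta-\xi)+k_b(\theta+\xi)=\cos\xi\,\big[h_b(\sin\xi)+h_b(-\sin\xi)\big]>0 .
\]
By compactness, there is $\theta_+\in(\pi/2,\pi)$ such that this sum is at least $c$ outside $\mathcal T$ for all $\theta\in[\pi/2,\theta_+]$ and $b\in[\beta_{\min},1]$. In that strip $\sin2\theta\le0$, so $P_b<0$, and $\dot\theta<0$ by \eqref{eq:angles}. Also $\sin^2\theta\ge\rho\ge c$, so $\theta\ge\theta_-$ for a constant $\theta_-\in(0,\Theta(1))$. Until time $\tau$ the trajectory therefore stays in the compact set
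\[
\mathcal D=\{(\theta,\xi):\ \theta\pm\xi\in[0,\pi],\ \theta_-\le\theta\le\theta_+\}\setminus\mathcal T .
\]

\paragraph{Tracking the symmetric branch.}
Let $z=\theta-\Theta(b)$. By \eqref{eq:Gk}, $A>0$ and compactness, $P_b(\theta,0)\operatorname{sgn}z\le-c|z|$ on $[\theta_-,\theta_+]$. Since $P_b(\theta,\xi)=P_b(\theta,0)+O(\xi^2)$,
\begin{equation}\label{eq:track}
\ddt|z|\le-c|z|+C(\xi^2+\eta)\qquad(t<\tau).
\end{equation}

\subsection{Growth of the asymmetry}

For a constant $\beta_1\in(\beta_c,1)$, let $t_1=\inf\{t:b(t)\ge\beta_1\}$. Then $t_1\le t_0+C$, so $\int_0^{t_1}\eta\le C$. We have $|\lambda|\le C$ always, and $\lambda\le-c$ after $t_1$. Hence
\begin{equation}\label{eq:Jbasic}
\sup_te^{2I(t)}\le CJ,\qquad \int_{t_1}^\infty e^{2I}\le Ce^{2I(t_1)},\qquad J\le e^{Cd^{1/3}}.
\end{equation}

\begin{lemma}\label{lem:growth}
The constant $\beta_1$ can be chosen so that, for $0\le u\le t\le\min(t_1,\tau)$, we have $\xi(t)\neq0$, $|D(t)|\le C|\xi(t)|/d$, and
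\begin{equation}\label{eq:twosided}
c\int_u^t\xi^2-C\ \le\ \log\frac{\xi(t)}{\xi(u)}-\big(I(t)-I(u)\big)\ \le\ C\int_u^t\xi^2+C .
\end{equation}
On the same interval, with $r(b)=k_b''(\Theta(b))/A(b)$,
\begin{equation}\label{eq:normal}
\ddt\big(\log|\xi|-r(b)z\big)=\lambda(b)+\Gamma(b)\dot b+a(b)\xi^2+O\big(z^2+\xi^4+|z|\dot b+\eta_0\big).
\end{equation}
\end{lemma}

\begin{proof}
We first work on the initial subinterval on which $|D|<d^{-1/2}|\xi|$. There \eqref{eq:perturbed} gives $|\dot\xi|\le C|\xi|$, so $\xi$ does not vanish on its closure. Taylor expansion of \eqref{eq:perturbed} at $(\Theta(b),0)$ gives, uniformly on $\mathcal D$,
\begin{align*}
\ddt\log|\xi|&=\lambda-k''z-\tfrac16k'''\xi^2+O(z^2+\xi^4+\eta_0),\\
\dot z&=-Az-\tfrac12k''\xi^2-\Big(\frac kb+\Theta'\Big)\dot b+O(z^2+\xi^4+|z|\dot b+\eta_0).
\end{align*}
These imply \eqref{eq:normal}. By \eqref{eq:track}, $\int_u^t|z|\le C+C\int_u^t\xi^2$. Integrating the first expansion then gives the upper bound in \eqref{eq:twosided}.

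For the lower bound we add three bounded terms to the function in \eqref{eq:normal}. Since $\lambda>0$ below $\beta_c$ and $a(\beta_c)>0$, there are $C_1,c_0>0$ with $a+2C_1\lambda>2c_0$ on $[\beta_{\min},\beta_c]$. The inequality extends to $[\beta_{\min},\beta_1]$ for $\beta_1$ close to $\beta_c$. We have
\[
\ddt\xi^2=2\lambda\xi^2+O(z^2+\xi^4+\eta),\qquad \ddt z^2\le-cz^2+C(\xi^4+\eta),
\]
where the second bound follows from \eqref{eq:track}. So, for $C_2$ large, $\Psi=\log|\xi|-rz+C_1\xi^2-C_2z^2$ satisfies
\[
\dot\Psi\ge\lambda+2c_0\xi^2-C_3\xi^4-C\eta .
\]
The quartic term is at most $c_0\xi^2$ when $\xi^2\le c_0/C_3$. On the rest of $\mathcal D$ we use the energy
\[
E_b(\theta,\xi)=-\int_0^\theta G_b+\frac12\int_0^{\theta-\xi}k_b+\frac12\int_0^{\theta+\xi}k_b,\qquad -\nabla E_b=(P_b,\xi Q_b).
\]
By \eqref{eq:perturbed}, $\ddt E_b=-|\nabla E_b|^2+O(\eta)$. For $b\le\beta_c$, the gradient has no zero on the compact set $\mathcal D\cap\{\xi^2\ge c_0/C_3\}$. This is Proposition~\ref{prop:landscape}(iii) for $\theta<\pi/2$, and follows from $P_b<0$ for $\theta\ge\pi/2$. After moving $\beta_1$ closer to $\beta_c$, we thus have $|\nabla E_b|\ge c$ on this set for all $b\in[\beta_{\min},\beta_1]$. For $C_4$ large it follows that, everywhere in $\mathcal D$,
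\[
\ddt(\Psi-C_4E_b)\ge\lambda+c_0\xi^2-C\eta .
\]
As $\Psi-C_4E_b-\log|\xi|$ is bounded, integration gives the lower bound in \eqref{eq:twosided}.

It remains to remove the restriction on $D$. We require in addition that $\lambda\ge-c_D/2$ on $[\beta_{\min},\beta_1]$. The lower bound then gives $|\xi(u)|\le Ce^{c_D(t-u)/2}|\xi(t)|$, and \eqref{eq:D} gives
\[
|D(t)|\le\frac Cd\int_0^te^{-c_D(t-u)}|\xi(u)|\,\dd u\le\frac Cd\,|\xi(t)| .
\]
So the condition $|D|<d^{-1/2}|\xi|$ holds up to time $\min(t_1,\tau)$.
\end{proof}

\begin{lemma}\label{lem:collapse}
There is $c_1>0$ such that the trajectory collapses whenever $\tau>t_1$ and $|\xi(t_1)|\le c_1$.
\end{lemma}

\begin{proof}
We have $Q_b\le\lambda+C(|z|+\xi^2)$. For $C_5$ large, \eqref{eq:perturbed} and \eqref{eq:track} therefore give
\[
\ddt\big(|\xi|e^{C_5|z|}\big)\le|\xi|e^{C_5|z|}\,(\lambda+C\xi^2+C\eta)+C|D| .
\]
Let $x=|\xi|e^{C_5|z|}+\sqrt d\,|D|$. On $[t_1,\tau)$ we have $\lambda\le-c$. Using \eqref{eq:D} and absorbing the terms of order $x/\sqrt d$,
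\[
\dot x\le x\big(-c+Cx^2+Ce^{-ct}+C\dot b\big).
\]
The last two terms in the bracket have bounded integral, and $x(t_1)\le Cc_1$ by Lemma~\ref{lem:growth}. For $c_1$ small, a continuity argument gives $x(t)\le Cc_1e^{-c(t-t_1)/2}<\epsilon$. Hence $\tau=\infty$ and $\xi\to0$. By \eqref{eq:track}, $\limsup|z|\le Cd^{-1/2}$, so $\liminf m_j\ge M(1)-Cd^{-1/2}>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

Let $Y(t)=\int_0^t\xi^2$. For $t\le\min(t_1,\tau)$, inequality \eqref{eq:twosided} with $u=0$ reads
\begin{equation}\label{eq:Y}
c\,\xi_0^2\,e^{2I+cY}\le\dot Y=\xi^2\le C\,\xi_0^2\,e^{2I+CY}.
\end{equation}

\paragraph{Recovery.}
Suppose $\tau=\infty$. Multiplying the left inequality by $e^{-cY}$ and integrating,
\begin{equation}\label{eq:escape}
\xi_0^2\int_u^{t_1}e^{2I}\le Ce^{-cY(u)}\qquad(0\le u\le t_1).
\end{equation}
Also $\xi_0^2e^{2I(t_1)}\le C\xi(t_1)^2\le C$. With \eqref{eq:Jbasic} we get $\xi_0^2J\le C$. So there is a constant $C_6$ such that $\xi_0^2J>C_6$ implies recovery.

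\paragraph{Collapse.}
Integrating the right inequality of \eqref{eq:Y} in the same way gives $1-e^{-CY}\le C^2\xi_0^2J$. If $\xi_0^2J$ is below a small constant, then $Y\le1$ up to time $\min(t_1,\tau)$. By \eqref{eq:Y} and \eqref{eq:Jbasic}, $\xi^2\le C\xi_0^2J<\min(\epsilon,c_1)^2$ on that interval. Hence $\tau>t_1$, and Lemma~\ref{lem:collapse} gives collapse.

The theorem now follows from \eqref{eq:law}. The event $\mathcal E^c$ contributes a relative error $o(1)$, because $\erf(c\sqrt{d/J})\ge e^{-Cd^{1/3}}$ by \eqref{eq:Jbasic}. \qed

\begin{remark}\label{rem:easy}
If $\lambda(1)>0$, then $\lambda\ge c$ on $[\beta_{\min},1]$. The proof of Lemma~\ref{lem:growth} then applies on this whole range, with $t_1$ replaced by $d^{1/3}$. By \eqref{eq:escape}, recovery occurs on $\mathcal E$ unless $|\xi_0|\le Ce^{-cd^{1/3}}$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $X=\xi_0^2J/K^2$ and fix $\delta\in(0,1)$. We show that, along any sequence of initial conditions in $\mathcal E$ and for $d$ large, $X\le1-\delta$ implies collapse and $X\ge1+\delta$ implies recovery. The theorem then follows from \eqref{eq:law} by letting $\delta\to0$, since by concavity $\erf(ty)/\erf(y)$ lies between $1$ and $t$. By the previous proof we may assume $\xi_0^2J\le C_6$.

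\paragraph{The integral $J$ concentrates at $\beta_c$.}
Let $\bar\kappa=\sup\dot b$, and choose $t_c$ with $b(t_c)=\beta_c$. The function $I$ is maximal at $t_c$, and $|\dot I(t)|\le C\bar\kappa|t-t_c|$. Hence $J\ge c\,\bar\kappa^{-1/2}e^{2I(t_c)}$. For fixed $\zeta>0$, the set $\{|b-\beta_c|\ge\zeta\}$ consists of at most two intervals on which $|\dot I|\ge c_\zeta$. It contributes at most $e^{2I(t_c)}/c_\zeta$ to $J$. Therefore
\begin{equation}\label{eq:conc}
\frac{\sup_te^{2I(t)}}J\to0,\qquad \frac1J\int_{\{|b-\beta_c|\ge\zeta\}}e^{2I}\to0 .
\end{equation}
Writing $J(t)=\int_0^te^{2I}$, we have in particular $J(t_1)/J\to1$.

\paragraph{The initial transient.}
On a fixed interval $[0,S]$ we have $b\to\beta_i$ and $b/\beta\to1$ uniformly. The initial value of $(\theta,\chi,\xi)$ tends to $(\pi/2,0,0)$. The solution $\vartheta$ of \eqref{eq:transient} stays in $(0,\pi)$, because both endpoints are invariant. So Gr\"onwall's lemma applied to \eqref{eq:angles} shows that, uniformly on $[0,S]$, $\xi\to0$ and $(\theta,\chi)$ tends to the solution of \eqref{eq:transient}.

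Passing to the limit in the bound on $1+\chi$ and in the integrated form of \eqref{eq:track}, we see that this solution converges exponentially fast to $(\Theta(\beta_i),-1)$. In particular $B$ is finite. By \eqref{eq:angles} and $|D|\le C|\xi|/d$, the derivative of $\log|\xi|$ tends to $F_0(1+\chi)-k'_{\beta_i}(\vartheta)$. Along \eqref{eq:transient} we have $F_0(1+\chi)=\frac12\ddt\log(1-\chi)$, whose integral over $[0,\infty)$ is $\frac12\log2$.

We can therefore choose $S_d\to\infty$ so slowly that $b(S_d)\to\beta_i$, $z(S_d)\to0$, $Y(S_d)\to0$, and
\begin{equation}\label{eq:start}
\log\frac{\xi(S_d)}{\xi_0}=I(S_d)+\tfrac12\log2+B+o(1).
\end{equation}

\paragraph{The slow passage.}
Fix $L>0$ and let $t_L=\min(t_1,\inf\{t:Y(t)=L\})$. Up to time $\min(t_L,\tau)$, \eqref{eq:Y} gives $\xi^2\le C_Le^{2I}/J$, which tends to $0$ uniformly by \eqref{eq:conc}. So $\tau>t_L>S_d$ for large $d$.

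On $[S_d,t_L]$, inequality \eqref{eq:track} gives $\sup|z|\to0$ and $\int|z|\le C(1+L)$. Also $\int\xi^4\le L\sup\xi^2\to0$, $\int\dot b\le1$ and $\int\eta_0\to0$. The error term in \eqref{eq:normal} thus has integral $o(1)$. Put $a_c=a(\beta_c)$. By \eqref{eq:conc} and the bound on $\xi^2$, we also have $\int|a(b)-a_c|\,\xi^2\to0$. Integrating \eqref{eq:normal} from \eqref{eq:start}, we obtain uniformly on $[S_d,t_L]$
\[
\dot Y\,e^{-2a_cY}=(1+o(1))\;2\xi_0^2\,e^{2I(t)}\exp\Big(2B+2\int_{\beta_i}^{b(t)}\Gamma\Big).
\]
We integrate once more. By \eqref{eq:conc}, the interval $[0,S_d]$ is negligible and $b(t)$ may be replaced by $\beta_c$. With the definition \eqref{eq:K} of $K$, this gives
\begin{equation}\label{eq:bern}
1-e^{-2a_cY(t_L)}=X\,\frac{J(t_L)}J+o(1).
\end{equation}

\paragraph{The two outcomes.}
Suppose $X\le1-\delta$, and take $L$ with $e^{-2a_cL}<\delta/2$. Then \eqref{eq:bern} forces $Y(t_L)<L$. So $t_L=t_1$ and $\xi(t_1)\to0$, and Lemma~\ref{lem:collapse} gives collapse.

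Suppose $X\ge1+\delta$. By \eqref{eq:bern}, $XJ(t_L)/J\le1+o(1)$, so
\[
\xi_0^2\int_{t_L}^{t_1}e^{2I}=K^2X\,\frac{J(t_1)-J(t_L)}J\ge K^2\delta-o(1).
\]
In particular $t_L<t_1$ and $Y(t_L)=L$. If $\tau=\infty$, then \eqref{eq:escape} bounds the left side by $Ce^{-cL}$, with constants independent of $L$. This is a contradiction once $L$ is large. Hence $\tau<\infty$, and the modes are recovered. \qed

\section{Exponential and optimal schedules}\label{app:schedules}

\subsection{Proof of Corollary~\ref{cor:exp}}

If $\beta_i\ge\beta_c$, then $I\le0$ and $J\le t_1+C=o(d)$, so Theorem~\ref{thm:all} gives $p_d\to1$.

Let $\beta_i<\beta_c$. Passing to subsequences, we may assume that $\kappa$ is bounded below or tends to $0$. In the first case $J$ is bounded, and both sides of \eqref{eq:main} tend to $1$. In the second case, solving \eqref{eq:b} as in \citet{flg} gives
\[
\frac{b(t)}{\beta(t)}=\frac{1-\kappa}{1-\kappa e^{-(1-\kappa)t}}\qquad(t\le t_0).
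\]
The ratio $b/\beta$ increases after $t_0$. So $\dot b\le\kappa$ at all times, and Theorem~\ref{thm:sharp} applies. For $t\le t_0$ we have $\log b=\log\beta-\kappa+O(\kappa^2+\kappa e^{-t/2})$. Since $t_0=O(1/\kappa)$,
\[
I(t)=\frac1\kappa\int_{\beta_i}^{\beta(t)}\lambda(u)\frac{\dd u}u+\lambda(\beta_i)-\lambda(\beta(t))+O(\kappa).
\]
As a function of $y=\log(\beta(t)/\beta_c)$, the integral has a unique maximum $\Lambda$ at $y=0$, with second derivative $\beta_c\lambda'(\beta_c)<0$. Times after $t_0$ contribute $O(e^{2I(t_0)})$ to $J$, which is negligible. Laplace's method with $\dd t=\dd y/\kappa$ gives
\[
J=(1+o(1))\sqrt{\frac\pi{\kappa\,\beta_c|\lambda'(\beta_c)|}}\;e^{2\Lambda/\kappa+2\lambda(\beta_i)},
\]
which proves \eqref{eq:main}.

In the critical window, $\sqrt d\,e^{-\Lambda/\kappa}=(\log d)^{1/4}e^{-x}$ and $\kappa\log d\to2\Lambda$, which gives the limit law. There $I_\alpha=\Lambda_\alpha/\kappa+O(1)$, with $\Lambda_\alpha=\sqrt{2/\pi}\,(\sqrt\alpha-R\sqrt{\beta_i})$. So $\sqrt d\,e^{-I_\alpha}$ tends to $0$ if $\Lambda_\alpha>\Lambda$, and to $\infty$ if $\Lambda_\alpha\le\Lambda$. \qed

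\subsection{Proof of Corollary~\ref{cor:opt}}

Put $\gamma=bR^2(1-M^2)$. Lemma~\ref{lem:forces}(b) and \eqref{eq:M} give $h'(M)\le R\sqrt{b/2\pi}$ and $h'(M)\le h(M)/M=\frac12\mmse(\gamma)$. Therefore
\begin{equation}\label{eq:speed}
\lambda(b)\le(1-M^2)\,h'(M)\le\sqrt{1-M^2}\;\min\Big(\sqrt{\frac\gamma{2\pi}},\ \frac{\mmse(\gamma)}2\Big).
\end{equation}
In particular $\lambda(b)\le R\sqrt{b/2\pi}$, so the maximum of $\lambda$ is attained.

(i) For every admissible schedule, $I(t)\le\lambda_{\max}t$ and $t_1\le t_0+C$. By \eqref{eq:Jbasic}, $J\le Ce^{2\lambda_{\max}t_0}$. For the schedule that holds $\beta_{\rm opt}$ and then jumps, $I(t_0)=\lambda_{\max}t_0$, so $J\ge ce^{2\lambda_{\max}t_0}$. Theorem~\ref{thm:all} turns these two bounds into the claim.

(ii) The minimum in \eqref{eq:speed} is that of an increasing and a decreasing function. Its maximum is $\sqrt{\alpha_0/2\pi}$, attained only at $\gamma=\alpha_0$. Now let $R\to\infty$ with $b=\alpha/R^2$ and $\alpha<\alpha_0$ fixed. By \eqref{eq:M},
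\[
M\mmse(\alpha)\le2h(M)\le(M+\epsilon)\sqrt{2\alpha/\pi}.
\]
Since $\mmse(\alpha)>\sqrt{2\alpha/\pi}$ and $\epsilon\to0$, we get $M\to0$. The density $\varphi_b$ converges uniformly to that of $\mathcal N(0,1/\alpha)$, so $\lambda(b)\to\sqrt{\alpha/2\pi}$. This is the high-temperature rate of \citet{flg}. Letting $\alpha\uparrow\alpha_0$ shows that $\lambda_{\max}\to\sqrt{\alpha_0/2\pi}$. At $b=\beta_{\rm opt}$, inequality \eqref{eq:speed} then forces $M\to0$ and $\gamma\to\alpha_0$, so $R^2\beta_{\rm opt}\to\alpha_0$.

(iii) By Corollary~\ref{cor:exp}, $p_d\le\delta$ requires $\beta_i<\beta_c<2/R^2$ and $1/\kappa\ge(1-o(1))\log d/(2\Lambda)$. Moreover
\[
\Lambda\le\int_0^{2/R^2}R\sqrt{\frac b{2\pi}}\;\frac{\dd b}b=\frac2{\sqrt\pi}.
\]
The claim follows from $t_0=\log(1/\beta_i)/\kappa$. \qed

\end{document}
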